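# How Much Must an Adapted Bayes Network Change?

Claude

*Autonomous unpublished manuscript*

**Abstract**

After a shift in distribution, observations reveal only the equivalence class of the new Bayesian network, and an adaptation method must choose a member of that class. We ask how many structural changes this forces on the method over time, compared with the number made by the generating network. For networks with at most $m$ arcs, in an environment that may react to the method's choices, the best possible ratio is $\Theta(\sqrt m)$. A randomised polynomial-time method that remembers only its current network attains this ratio for arbitrary graphs and arbitrary shifts. The lower bound already holds for unions of paths. For deterministic methods the best ratio is $m^{1/2+o(1)}$, even when the shifts are fixed in advance.

*Keywords:* Bayesian networks, adaptation, equivalence classes, competitive analysis.

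## 1 Introduction

Since the work of Verma and Pearl (1991), it has been known exactly which Bayesian network (BN) structures represent the same independences. When a network is learned once, the choice among these structures matters little. It does matter when the network is maintained in a changing domain, because a choice made now may have to be undone after the next shift.

Nielsen and Nielsen (2008) give a method for such domains that relearns the network around the nodes affected by a shift. A node that receives a new parent set has its probability table re-estimated from a few recent cases, and is for a while excluded from monitoring. Their rules for directing links therefore try to preserve parent sets, in the hope that only affected nodes will get new ones. Their correctness theorem, however, concerns only the equivalence class of the result.

In this paper we ask how far the structure can be preserved by *any* method. The baseline is the number of changes in the generating network, whose directions the method cannot fully observe. With at most $m$ arcs, a ratio of $m+1$ is trivial, and we know of no better earlier bound. Always choosing the closest correct network does not improve on its order. We show that the optimal order is $\sqrt m$.

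The main graphical fact is that a shift of $k$ arcs can be repaired through at most $4k$ binary choices between sets of arcs to reverse. In each choice, at least one of the two sets consists entirely of wrongly directed arcs.

## 2 Preliminaries

All graphs are over a finite set $\boldsymbol V$. An *arc* is directed, a *link* is undirected, and an *edge* is an adjacency of either kind. A *v-structure* $(X,Z,Y)$ consists of arcs $X\to Z\leftarrow Y$ with $X$ and $Y$ nonadjacent. Two acyclic directed graphs (DAGs) are *equivalent* iff they have the same skeleton and v-structures (Verma and Pearl 1991).

An arc is *compelled* in an equivalence class $\mathcal E$ if all members contain it. The *completed pattern* of $\mathcal E$ has the compelled arcs, and links for the other edges. It can be computed from any member in polynomial time (Meek 1995). The connected components formed by its links are the *chain components*. Andersson, Madigan, and Perlman (1997) proved:

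**Theorem 1.** *A completed pattern has no partially directed cycle and no induced subgraph $X\to Z-Y$. Each chain component induces a chordal undirected graph.*

The arcs of a v-structure are compelled, so no member of $\mathcal E$ has a v-structure inside a chain component.

We also use two facts about chordal graphs (Dirac 1961). First, a minimal set separating two given nodes is a clique. Second, a non-complete chordal graph has two nonadjacent nodes whose neighbourhoods are cliques. By repeated use of the second fact, any ordering of a clique can be continued to an ordering of all nodes in which the earlier neighbours of each node form a clique.

Finally, $dist(\mathcal G,\mathcal G')$ is the number of unordered node pairs on which two DAGs differ. An insertion, a deletion and a reversal each count as one.

## 3 The Turnover Problem

Let $\mathcal H_0,\dots,\mathcal H_T$ be the structures of the generating networks, each with at most $m$ arcs, and let $\mathcal E_t$ be the class of $\mathcal H_t$. We assume $\mathcal E_t\ne\mathcal E_{t-1}$, counting a change within a class as part of the next visible shift.

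We grant that detection and learning work perfectly. A *method* starts with some $\mathcal G_0\in\mathcal E_0$. At time $t$ it is told $\mathcal E_t$ and must output a DAG $\mathcal G_t\in\mathcal E_t$. Its *turnover* is

$$turn(\mathcal G)\equiv\sum_{t=1}^T dist(\mathcal G_{t-1},\mathcal G_t),$$

and $turn(\mathcal H)$ is defined in the same way. The number of times a node receives a new parent set is at most $2\,turn(\mathcal G)$.

A *fixed* environment chooses all $\mathcal H_t$ in advance. A *reactive* environment chooses $\mathcal H_t$, possibly at random, after seeing $\mathcal G_0,\dots,\mathcal G_{t-1}$. The latter model is appropriate when decisions based on the network affect the domain. A method has *overhead* $\rho$ if

$$\mathbb E\,turn(\mathcal G)\le\rho\,\mathbb E\,turn(\mathcal H)+\beta,$$

where $\beta$ is independent of $T$ and of the environment. Overheads are taken in the worst case over $\boldsymbol V$.

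**Example 1 (Two Paths).** *A member of the class of a path without v-structures is determined by its root. Take a path with $a$ edges and ends $U,U'$, and another with $b<a$ edges and ends $W,W'$. The first has root $U$ in the generating network, while the method holds the roots $U'$ and $W'$.*

*A shift adds $W\to U$. The method must now reverse one of the two paths entirely, and the closest correct DAG reverses the shorter. The next shift replaces $W\to U$ by $W'\to U$, and the closest correct DAG reverses the shorter path again. This can continue forever. With $a=b+1$, choosing the closest DAG therefore has overhead $\Omega(m)$.*

## 4 A Method for Directing Links

The method works on an acyclic orientation $\mathcal D$ of the skeleton of the new class $\mathcal E$. A v-structure of $\mathcal D$ is *spurious* if it does not belong to $\mathcal E$. Section 4.1 describes how to remove one, and Section 4.2 gives the order of removal.

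### 4.1 Forks

Let $(X,Z,Y)$ be a spurious v-structure inside a chain component $\mathcal U$. Working within $\mathcal U$, define three sets:

- $\boldsymbol C_Y$ is the component containing $Y$ after $X$ and its neighbours are removed.
- $\boldsymbol S$ is the set of nodes outside $\boldsymbol C_Y$ with a neighbour in $\boldsymbol C_Y$.
- $\boldsymbol C_X$ is the component containing $X$ after $\boldsymbol S$ is removed.

Every node of $\boldsymbol S$ is adjacent to $X$ and has a neighbour in $\boldsymbol C_Y$. Thus $\boldsymbol S$ is a minimal set separating $X$ from $Y$, and hence a clique. It contains all their common neighbours in $\mathcal U$, including $Z$.

For $\boldsymbol C\in\{\boldsymbol C_X,\boldsymbol C_Y\}$, construct an auxiliary class $\mathcal E_{\boldsymbol C}$ as follows. Direct the subgraph on $\boldsymbol S\cup\boldsymbol C$ along an ordering that begins with $\boldsymbol S$ and creates no v-structure. Add two new nonadjacent nodes $O,O'$ as parents of every node in $\boldsymbol S$, and take the class of the result.

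Let $\boldsymbol A_{\boldsymbol C}$ consist of the arcs of $\mathcal D$ within $\boldsymbol S\cup\boldsymbol C$ whose reverses are compelled in $\mathcal E_{\boldsymbol C}$. Write $\boldsymbol A\equiv\boldsymbol A_{\boldsymbol C_X}$ and $\boldsymbol B\equiv\boldsymbol A_{\boldsymbol C_Y}$, with sizes $a$ and $b$.

The operation $\text{Fork}(X,Z,Y)$ reverses $\boldsymbol A$ with probability $b/(a+b)$, and otherwise reverses $\boldsymbol B$.

### 4.2 Ordering the Forks

**Algorithm 1.** $\text{Redirect}(\mathcal G,\mathcal E)$ *takes the current DAG and the new class.*

1. Obtain $\mathcal D$ by directing the skeleton of $\mathcal E$ along a topological ordering of $\mathcal G$.
2. Reverse each arc of $\mathcal D$ whose reverse is compelled in $\mathcal E$.
3. While there is a spurious $(X,Z,Y)$ with $X$ and $Y$ adjacent in $\mathcal G$, call $\text{Fork}(X,Z,Y)$.
4. Take a maximal collection of arc-disjoint spurious v-structures. Let $\boldsymbol R$ be the set of their arcs.
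5. While there is a spurious v-structure, name it $(X,Z,Y)$ so that $X\to Z$ is in $\boldsymbol R$, and call $\text{Fork}(X,Z,Y)$.
6. Return $\mathcal D$.

**Example 2 (Two Paths, Part II).** *After the first shift of Example 1, the fork chooses between the two paths. Rule 3a of Nielsen and Nielsen keeps the direction of a random old arc and propagates it. With a uniform choice of arc, it reverses the second path with probability $a/(a+b)$, just as the fork does.*

*Their rules do not suffice in general. Let $W$ be adjacent to all nodes of a v-structure $(X,Z,Y)$, with all four nodes marked as changed. Then $W\to Z$ is compelled, but it is not locally compelled in their sense, and their Rule 3b may direct it the other way.*

## 5 Formal Correctness

Our main result is the following.

**Theorem 2.** *Algorithm 1 runs in polynomial time and returns a member of $\mathcal E$. If it is used after every shift, then in every reactive environment*

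$$\mathbb E\,turn(\mathcal G)\le(4\sqrt m+1)\,\mathbb E\,turn(\mathcal H)+2\sqrt m\;\mathbb E\,dist(\mathcal G_0,\mathcal H_0).$$

We first establish the properties of a fork, then count the forks, and finally bound their cost.

### 5.1 Forks and Equivalence

Call an orientation of the skeleton of $\mathcal E$ a *candidate* if it contains all compelled arcs and is acyclic on each chain component. Step 2 produces a candidate.

**Lemma 3.** *A candidate is acyclic, and each of its spurious v-structures lies inside a chain component. A candidate without spurious v-structures belongs to $\mathcal E$.*

*Proof.* A directed cycle using a compelled arc would be a partially directed cycle of the completed pattern. A cycle using none would lie in one chain component.

A v-structure with two compelled arcs is not spurious, and Theorem 1 excludes one with exactly one compelled arc. Both edges of a spurious v-structure are therefore links. The last claim holds because a candidate contains all v-structures of $\mathcal E$. ∎

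**Lemma 4.** *For a fork in a candidate $\mathcal D$, the following hold.*

1. *$\boldsymbol A_{\boldsymbol C}$ contains every arc of $\mathcal D$ from $\boldsymbol C$ to $\boldsymbol S$. In particular, $X\to Z\in\boldsymbol A$ and $Y\to Z\in\boldsymbol B$.*
2. *Every member of $\mathcal E$ disagrees with $\mathcal D$ on all of $\boldsymbol A$ or on all of $\boldsymbol B$.*
3. *Reversing either set gives a candidate with no new spurious v-structure.*

*Proof.* In $\mathcal E_{\boldsymbol C}$, all edges between $\boldsymbol S$ and $\boldsymbol C$ are compelled towards $\boldsymbol C$, since the other direction would form a new v-structure with $O$. This proves 1.

For 2, let $\mathcal H\in\mathcal E$. Suppose that it has arcs $X'\to S$ and $Y'\to S'$, where $X'\in\boldsymbol C_X$, $Y'\in\boldsymbol C_Y$ and $S,S'\in\boldsymbol S$. Take a shortest path from $S'$ to $X'$ within $\boldsymbol C_X\cup\{S'\}$, and put $Y'$ in front. The resulting path is induced, since $Y'$ has no neighbour in $\boldsymbol C_X$. It begins with $Y'\to S'$ and contains no v-structure, so it is directed from $Y'$ to $X'$. Symmetrically there is a directed path from $X'$ to $Y'$, contradicting acyclicity.

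Hence, for at least one of the two sets $\boldsymbol C$, the DAG $\mathcal H$ has no arc from $\boldsymbol C$ to $\boldsymbol S$. Its restriction to $\boldsymbol S\cup\boldsymbol C$, together with the arcs from $O$ and $O'$, is then a member of $\mathcal E_{\boldsymbol C}$. It therefore contains the reverse of every arc in $\boldsymbol A_{\boldsymbol C}$.

For 3, let $\mathcal D'$ result from reversing $\boldsymbol A_{\boldsymbol C}$. No edge inside $\boldsymbol S$ is compelled in $\mathcal E_{\boldsymbol C}$, because the construction may start with any ordering of $\boldsymbol S$. Every reversed arc thus has its new head in $\boldsymbol C$.

The restriction of $\mathcal D'$ to $\boldsymbol S\cup\boldsymbol C$, with the arcs from $O$ and $O'$, contains the compelled arcs of $\mathcal E_{\boldsymbol C}$ and agrees with $\mathcal D$ on the links of that class. By Lemma 3 it is acyclic, and each of its v-structures within $\boldsymbol S\cup\boldsymbol C$ was already in $\mathcal D$.

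Within $\mathcal U$, no arc of $\mathcal D'$ leaves $\boldsymbol C$. A cycle in $\mathcal U$ would have to lie in $\boldsymbol C$ or avoid $\boldsymbol C$, and both are impossible. So $\mathcal D'$ is a candidate. A spurious v-structure with its middle node in $\boldsymbol C$ lies within $\boldsymbol S\cup\boldsymbol C$, and is not new. Nodes outside $\boldsymbol C$ have gained no parents. ∎

The set of spurious v-structures therefore shrinks with each fork. In particular, once an arc has been reversed, its edge never again takes part in one.

### 5.2 Counting the Forks

**Lemma 5.** *If $dist(\mathcal H_{t-1},\mathcal H_t)=k$, then $\mathrm{Redirect}(\mathcal G_{t-1},\mathcal E_t)$ makes at most $4k$ forks, whatever their outcomes.*

*Proof.* Call a pair of nodes *changed* if $\mathcal H_{t-1}$ and $\mathcal H_t$ differ on it. Let $k_1$ of the changed pairs be deleted edges.

Every spurious v-structure contains a changed pair. Indeed, it was present after Step 2, and by Lemma 3 its arcs were directed in Step 1. If none of its three pairs were changed, it would be a v-structure of $\mathcal G_{t-1}$, hence of $\mathcal H_{t-1}$, and hence of $\mathcal H_t$.

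A fork at $(X,Z,Y)$ destroys all spurious v-structures with ends $X$ and $Y$, because their middle nodes lie in $\boldsymbol S$. Step 3 therefore makes at most $k_1$ forks.

After Step 3, each spurious v-structure has an arc on a changed pair. Thus $|\boldsymbol R|\le2(k-k_1)$. By maximality, every spurious v-structure has an arc in $\boldsymbol R$, so Step 5 is well defined.

Consider a fork in Step 5. If it reverses an arc of $\boldsymbol R$ belonging to $(X,Z,Y)$, charge it to that arc. Each arc is charged in this way at most once.

Otherwise the fork reverses $\boldsymbol B$, and $Y\to Z\notin\boldsymbol R$. Let $(X,Z,Y')$ be any spurious v-structure with $Y'\to Z\notin\boldsymbol R$. Then $Y'$ equals $Y$ or is adjacent to it, since otherwise $(Y,Z,Y')$ would be spurious with no arc in $\boldsymbol R$. Hence $Y'\in\boldsymbol C_Y$, and the fork destroys $(X,Z,Y')$ too. This second case therefore occurs at most once for each arc $X\to Z\in\boldsymbol R$.

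The total is at most $k_1+2|\boldsymbol R|\le4k$. ∎

### 5.3 Correctness Proof

*Proof of Theorem 2.* Correctness and the running time follow from Lemmas 3 to 5.

During update $t$, let $x\in[0,m]$ be the number of edges on which $\mathcal D$ disagrees with $\mathcal H_t$, and put

$$\psi(x)\equiv x(4m-x).$$

This function is increasing on $[0,2m]$, and its slope on $[0,m]$ lies between $2m$ and $4m$. Write $k_t\equiv dist(\mathcal H_{t-1},\mathcal H_t)$.

The shift and Step 1 together increase $x$ by at most $k_t$, and so increase $\psi$ by at most $4mk_t$. Each reversal in Step 2 decreases $\psi$ by at least $2m\ge2\sqrt m$.

Consider a fork. The DAG $\mathcal H_t$ was chosen before its coin is tossed. By Lemma 4 and symmetry, we may assume that $\mathcal H_t$ disagrees with all of $\boldsymbol A$. Then $x$ falls by $a$ with probability $b/(a+b)$, and otherwise rises by at most $b$. A step of $-a$ or $+b$ with these probabilities has mean $0$ and variance $ab$. Since $x+b\le2m$, the expected decrease of $\psi$ is at least $ab$. The expected number of reversals is

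$$\frac{2ab}{a+b}\le\sqrt{ab}\le\frac{\sqrt m}{2}+\frac{ab}{2\sqrt m}.$$

Thus, in expectation, the reversals number at most $\sqrt m/2$ per fork, plus $1/(2\sqrt m)$ times the net decrease of $\psi$ in Steps 2 to 5. There are at most $4\,turn(\mathcal H)$ forks. As $\psi\ge0$, the net decrease is at most $4m\,(dist(\mathcal G_0,\mathcal H_0)+turn(\mathcal H))$. Insertions and deletions add at most $turn(\mathcal H)$, and the bound follows. ∎

## 6 Optimality

**Theorem 6.** *Every method has overhead $\Omega(\sqrt m)$ in reactive environments. Every deterministic method has overhead $\Omega(\sqrt m)$ in fixed environments. Both bounds hold for unions of paths, and also if changed parent sets are counted in place of $turn(\mathcal G)$.*

*Proof.* Let $k\ge3$ be the largest odd integer with $k^2+1\le m$. Take $k$ disjoint paths with $k$ edges each and no v-structures. Name their ends $U_j$, with indices modulo $2k$, so that $U_j$ and $U_{j+k}$ belong to the same path.

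Let $\mathcal R_s$ be the DAG with roots $U_{s+1},\dots,U_{s+k}$. Then $dist(\mathcal R_s,\mathcal R_{s+1})=k$. Moreover, at least one of $U_j$ and $U_{j+k+1}$ is a root of $\mathcal R_s$, unless $j=s$.

The environment draws $s$ uniformly, starts at $\mathcal R_s$, and proceeds in rounds. Call an end *far* if it is more than $k/2$ steps from the root of its path in the method's current DAG. Each path has exactly one far end. There is therefore a $j$ such that $U_j$ is far and $U_{j+1}$ is not, which makes $U_{j+k+1}$ far. The environment takes the least such $j$ and makes two shifts:

1. If $j=s$, it changes $\mathcal R_s$ to $\mathcal R_{s+1}$. In either case it joins $U_j$ and $U_{j+k+1}$ by an arc pointing into a root.
2. It returns to $\mathcal R_s$.

No v-structure arises, so the classes shown to the method do not depend on $s$. Hence $j=s$ with probability $1/(2k)$, and the expected turnover of the environment is $3$ per round.

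In the method's DAG, the head of the new arc can have no other parent. It must therefore have become the root of its own path. It was far, so more than $k/2$ arcs were reversed. Their new heads are distinct and all have new parent sets. The overhead is at least $k/6$.

For a deterministic method the indices $j$ are known in advance. For any number of rounds, some value of $s$ costs no more than the average, and this gives a fixed environment. ∎

These shifts are small on average. A polynomial overhead remains when every shift is small.

**Proposition 7.** *A reactive environment that changes at most two arcs per shift can force $\Omega(m^{1/3}/\log m)$ expected parent set changes per shift.*

*Proof.* Use $k$ copies of the construction, with $k$ the largest odd integer such that $k^3+2\le m$. In every shift, insert or delete an edge between two spare nodes. This leaves room to change one other arc, and hence to move a root by one step. Put $c\equiv\lceil\log_2(2k^2)\rceil$.

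A *run* starts with $k^3$ shifts that move the copies to fresh independent values of $s$. It continues with $k^2$ phases. In each phase, the environment chooses $j$ for every copy as before. It uses $ck$ shifts to move the copies with $j=s$ to $\mathcal R_{s+1}$, then $2k$ shifts to insert and delete the joining arcs, and then $ck$ shifts to move back. If more than $c$ copies have $j=s$, it abandons the run and only toggles the spare edge for the remaining shifts.

The indices $j$ that would occur if the run were never abandoned are independent of the values $s$. The probability of abandoning is thus at most $k^2\binom kc(2k)^{-c}\le1/2$. A completed run changes more than $k/2$ parent sets per copy and phase, so more than $k^4/2$ in all. A run has $O(k^3\log k)$ shifts. ∎

## 7 Deterministic Adaptation

Theorem 6 is also nearly tight for deterministic methods.

**Theorem 8.** *There is a deterministic method with overhead $\rho_m\sqrt m$, where*

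$$\rho_m=\exp\big(O(\sqrt{\log m\log\log m})\big)=m^{o(1)}.$$

*In fixed environments there is a randomised method with overhead $\rho_m$.*

Below, $\rho_m$ denotes any quantity of this form, and $m$ is assumed large. The idea is to settle the forks by consulting a slowly changing orientation of the skeleton. By Lemma 4, this guide need not be a DAG. It is enough that any two of its arcs occur together in some member of the class.

### 7.1 Posterior Distances

Until Section 7.3, let $T=m$, and let the whole generating sequence be drawn in advance from a known distribution. Put $K\equiv\mathbb E\,turn(\mathcal H)$, so that $K\ge m$. Let $\mathcal F_t$ denote the classes shown up to time $t$. A process is *adapted* if its value at time $t$ is determined by $\mathcal F_t$. We write $\Delta y_t\equiv y_t-y_{t-1}$.

Store the edges in $m$ slots. A new edge takes the first free slot and keeps it until deleted. Each slot has two *literals* $e,\bar e$, standing for the directions of its edge, so there are $N\equiv2m$ literals. Let $h_t(e)=1-h_t(\bar e)$ indicate the direction in $\mathcal H_t$. An empty slot keeps its previous values, which are initially arbitrary. Define

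$$q_t(e)\equiv\Pr(h_t(e)=1\mid\mathcal F_t),\qquad d_t(e,f)\equiv\Pr(h_t(e)\ne h_t(f)\mid\mathcal F_t).$$

Then $d_t$ is a pseudometric with $d_t(e,\bar e)=1$, $d_t(\bar e,\bar f)=d_t(e,f)$ and $|q_t(e)-q_t(f)|\le d_t(e,f)$.

Let $g_t(e)\equiv\Pr(\Delta h_t(e)\ne0\mid\mathcal F_{t-1})$. Then $\mathbb E\sum_{t,e}g_t(e)\le2K$, and

$$|\mathbb E[\Delta q_t(e)\mid\mathcal F_{t-1}]|\le g_t(e),\qquad \mathbb E[\Delta d_t(e,f)\mid\mathcal F_{t-1}]\le g_t(e)+g_t(f).\tag{1}$$

Put $\Lambda\equiv2+\ln(N+1)$.

**Lemma 9.** *For $\delta,\varepsilon\in(0,1]$ there are adapted symmetric stochastic matrices $P_t$, indexed by the literals, such that*

1. *$P_t(e,a)>0$ implies $d_t(e,a)\le\Lambda\delta$,*
2. *$\frac12\|P_t(e,\cdot)-P_t(f,\cdot)\|_1\le4d_t(e,f)/\delta+8\varepsilon$, and*
3. *$W\equiv\mathbb E\sum_{t,e,a}|\Delta P_t(e,a)|\,(d_t(e,a)+\delta)=O(\Lambda^2K/\varepsilon)$.*

*Proof.* Norms and inner products of matrices are entrywise. With $\gamma\equiv1/N$, let

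$$F_t(P)\equiv\langle P,d_t\rangle/\delta+\sum_{e,a}(P(e,a)+\gamma)\ln(P(e,a)+\gamma).$$

Start from $P_{-1}\equiv I$, and let $P_t$ minimise $F_t(P)+\varepsilon\|P-P_{t-1}\|_1$ over the symmetric stochastic matrices.

Suppose $P_t(e,a)>0$ with $e\ne a$. Move a small mass from $(e,a)$ and $(a,e)$ to $(e,e)$ and $(a,a)$. The directional derivative is nonnegative, which gives $2d_t(e,a)/\delta\le2\ln(N+1)+4\varepsilon$. This proves 1.

Suppose $P_t(e,a)>P_t(f,a)$. There is then a $b$ with $P_t(f,b)>P_t(e,b)$. Move mass from $(e,a)$ to $(f,a)$ and from $(f,b)$ to $(e,b)$, and do the same at the transposed entries. Optimality and the triangle inequality give

$$\ln\frac{P_t(e,a)+\gamma}{P_t(f,a)+\gamma}+\ln\frac{P_t(f,b)+\gamma}{P_t(e,b)+\gamma}\le\kappa\equiv\frac{2d_t(e,f)}\delta+4\varepsilon.$$

Both logarithms are positive, so $P_t(e,a)-P_t(f,a)\le\kappa\,(P_t(e,a)+\gamma)$. Summing over such $a$ proves 2.

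For 3, let $Q\equiv\sum_t\langle P_{t-1},\Delta d_t\rangle$. By (1), $\mathbb EQ\le4K$. The second term of $F_t$ varies by at most $2N\Lambda$, and $F_0(P_0)\le F_0(I)$. Hence

$$\varepsilon\sum_t\|\Delta P_t\|_1\le\sum_t\big(F_t(P_{t-1})-F_t(P_t)\big)\le Q/\delta+2N\Lambda.$$

By 1, entries increase only where $d_t\le\Lambda\delta$. Writing $|y|=2y^+-y$ and summing by parts gives

$$\sum_t\langle|\Delta P_t|,d_t\rangle\le\Lambda\delta\sum_t\|\Delta P_t\|_1+Q+N\Lambda\delta.$$

Take expectations and use $N\le2K$. ∎

**Lemma 10.** *Let $r_t$ be a real adapted process with $|r_t|\le R$, and let $D\equiv\sum_t\mathbb E\,|\mathbb E[\Delta r_t\mid\mathcal F_{t-1}]|$. For $\sigma>0$ there is an adapted $\tilde r_t$ with $|\tilde r_t-r_t|\le\sigma$ and $\mathbb E\sum_t|\Delta\tilde r_t|\le R(2D+R)/\sigma$.*

*Proof.* Start with $\tilde r_0=r_0$, and reset $\tilde r$ to $r$ whenever they differ by more than $\sigma$. With $\phi(y,r)\equiv y^2-2yr$, we have

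$$\sigma|\Delta\tilde r_t|\le\phi(\tilde r_{t-1},r_t)-\phi(\tilde r_t,r_t).$$

The right-hand sides sum to at most $R^2-2\sum_t\tilde r_{t-1}\Delta r_t$. Take expectations. ∎

### 7.2 Constructing the Guide

An *$(\ell,\delta)$-sketch* is an adapted assignment of Euclidean vectors $v_t(e)\in\mathbb R\times\mathbb R^N$ such that $w_t(e)\equiv v_t(e)-(q_t(e),0)$ satisfies

$$\|w_t(e)-w_t(f)\|\le\ell\,(d_t(e,f)+\delta).$$

Its *movement* is $mov(v)\equiv\mathbb E\sum_{t,e}\|\Delta v_t(e)\|$.

**Lemma 11.** *Let $\ell,\delta,\varepsilon\in(0,1]$. Given an $(\ell,\delta)$-sketch $v$, there is a $(25\Lambda\ell,\varepsilon\delta)$-sketch $v'$ with*

$$\|v'_t(e)-v_t(e)\|\le2\Lambda\ell\delta,\qquad mov(v')\le mov(v)+O\big(\Lambda^3K/(\ell\varepsilon^2)\big).$$

*Proof.* Take $P_t$ from Lemma 9, and put $r_t\equiv q_t-P_tq_t$. Then $|r_t(e)|\le\Lambda\delta$ and

$$\Delta r_t=(I-P_{t-1})\Delta q_t-(\Delta P_t)q_t.$$

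The rows of $\Delta P_t$ sum to zero. So, by (1), the quantities $D$ of Lemma 10 for the processes $r(e)$ sum to at most $4K+W$. Apply that lemma with $\sigma\equiv\ell\varepsilon\delta$. The resulting $\tilde r$ has movement $O(\Lambda^3K/(\ell\varepsilon^2))$. Define

$$v'_t\equiv P_tv_t+(\tilde r_t,0),\qquad\text{so that}\qquad w'_t=P_tw_t+(\tilde r_t-r_t,0).$$

Each vector is displaced by at most $\ell(\Lambda+1)\delta+\sigma\le2\Lambda\ell\delta$.

Write $d=d_t(e,f)$, and let $\tau\le\min(1,4d/\delta+8\varepsilon)$ be the total variation distance between rows $e$ and $f$ of $P_t$. Points in their supports are within $d+2\Lambda\delta$ of each other, so

$$\|w'_t(e)-w'_t(f)\|\le\tau\ell(d+3\Lambda\delta)+2\sigma\le25\Lambda\ell\,(d+\varepsilon\delta).$$

Finally, $\Delta v'_t=P_{t-1}\Delta v_t+(\Delta P_t)v_t+(\Delta\tilde r_t,0)$. The first term contributes at most $mov(v)$, as the columns of $P_{t-1}$ sum to one. The second contributes at most $2W$, as $\|v_t(a)-v_t(e)\|\le2(d_t(e,a)+\delta)$. ∎

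A *guide* selects one literal in each slot at each time. It is *consistent* at time $t$ if $\Pr(h_t(e)=h_t(f)=1\mid\mathcal F_t)>0$ for all selected $e,f$, including $e=f$.

**Lemma 12.** *There is a guide, determined at time $t$ by $\mathcal F_t$ and independent randomness, that changes at most $\rho_mK$ selections in expectation. At each time it is inconsistent with probability at most $8/m$.*

*Proof.* Set

$$J\equiv\Big\lceil\sqrt{\ln m/\ln\ln m}\Big\rceil,\quad\varepsilon\equiv m^{-4/J},\quad\theta\equiv\frac1{144\Lambda},\quad\eta\equiv\frac{\theta}{9\Lambda^2(25\Lambda)^J}.$$

Then $1/\varepsilon$ and $1/\eta$ are at most $\rho_m$, and $25\Lambda\varepsilon\le1/2$.

*The first sketch.* Apply Lemma 9 with $1/(3\Lambda)$ and $\theta^2$ in the roles of $\delta$ and $\varepsilon$. Rows $e$ and $\bar e$ then have disjoint supports. Keep a copy of each row, and refresh it whenever its $\ell_1$ error exceeds $\theta^2$. Let $u_t(e)$ be the entrywise square root of the copy. A refresh moves this unit vector by at most $2$, so $mov(u)\le\Lambda^{O(1)}K$.

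From $\|\sqrt p-\sqrt{p'}\|^2\le\|p-p'\|_1$ we get $\|u_t(e)-u_t(\bar e)\|\ge\sqrt2-2\theta\ge1$. Writing $d=d_t(e,f)$, we also get

$$\|u_t(e)-u_t(f)\|\le2\theta+\sqrt{24\Lambda d+16\theta^2}\le7\theta+6\Lambda d/\theta.$$

Let $\tilde q$ follow $q$ within $\eta\theta$, by Lemma 10. Then $(\tilde q,\eta u)$ is an $(\ell_0,\delta_0)$-sketch with $\ell_0=9\eta\Lambda/\theta$ and $\delta_0=\theta^2/\Lambda$. Its movement is at most $\rho_mK$.

*Refinement.* Apply Lemma 11 $J$ times. The result is a $(1/\Lambda,m^{-4})$-sketch $v$ with $mov(v)\le\rho_mK$. Each vector has been displaced by at most

$$2\Lambda\ell_0\delta_0\sum_{j\ge0}(25\Lambda\varepsilon)^j\le\eta/4.$$

The $\mathbb R^N$ part of $v_t(e)-v_t(\bar e)$ therefore has length at least $\eta/2$.

*Rounding.* Draw one standard Gaussian vector $\xi\in\mathbb R^N$, and select $e$ when

$$z_t(e)\equiv\langle(1,\xi),\,v_t(e)-v_t(\bar e)\rangle>0.$$

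Condition on the generating sequence, which is independent of $\xi$. Each $z_t(e)$ has density at most $1/\eta$. For any fixed $y$, the Gaussian tail bound gives

$$\Pr\big(|\langle(1,\xi),y\rangle|>\Lambda\|y\|\big)\le m^{-3}.\tag{2}$$

Take $y=\Delta v_t(e)-\Delta v_t(\bar e)$. A change of selection requires $|z_t(e)|\le|\langle(1,\xi),y\rangle|$, which has probability at most $2\Lambda\|y\|/\eta+m^{-3}$. Summing over slots and times proves the first claim.

If the guide is inconsistent, it selects some $e$ and $\bar f$ with $\Pr(h_t(e)=1,h_t(f)=0\mid\mathcal F_t)=0$. For any pair $e,f$ for which this probability is zero,

$$q_t(f)-q_t(e)=q_t(\bar e)-q_t(\bar f)=d_t(e,f).$$

The sketch property and (2) show that, except with probability $m^{-3}$,

$$z_t(f)-z_t(e)\ge2d_t(e,f)-2\big(d_t(e,f)+m^{-4}\big)=-2m^{-4}.$$

Selecting both $e$ and $\bar f$ then requires $0<z_t(e)<2m^{-4}$, which has probability at most $m^{-3}$. A union bound over the $4m^2$ pairs finishes the proof. ∎

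### 7.3 Proof of Theorem 8

*Following the guide.* When the guide is consistent, it contains all compelled arcs. At any fork it also disagrees with $\mathcal D$ on all of $\boldsymbol A$ or on all of $\boldsymbol B$. Otherwise some member of $\mathcal E_t$ would contain an arc from each set, contrary to Lemma 4. Run Algorithm 1, always reversing such a set. When the guide is inconsistent, output any member of $\mathcal E_t$.

Count the edges on which the method disagrees with the guide. The count starts at no more than $m$. It rises by at most one for each inserted edge or changed selection, and falls with every reversal at a consistent time. An inconsistent time costs at most $m$ reversals and raises the count by at most $m$. There are at most $8$ such times in expectation. Hence $\mathbb E\,turn(\mathcal G)\le\rho K$ for some $\rho\le\rho_m$ that does not depend on the distribution.

*Fixed environments.* Fix $\boldsymbol V$ and $\mathcal G_0$. Consider the finite zero-sum game between deterministic methods and sequences of $m$ shifts, with payoff $turn(\mathcal G)-\rho\,turn(\mathcal H)$. Every distribution over sequences has a reply with nonpositive expected payoff. By the minimax theorem, a single randomised method $M$ has nonpositive expected payoff against every sequence.

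Since $M$ sees only the classes, its expected turnover is at most $\rho\cdot opt$, where $opt$ is the least turnover of any sequence of DAGs through those classes.

*Removing the randomness.* Now let the environment and the method alternately choose classes and members for $m$ rounds. Suppose that the environment had a strategy forcing

$$turn(\mathcal G)>(4\sqrt m+1)\,\rho\cdot opt$$

in every play. Use this strategy against Algorithm 1, and let an independent copy of $M$, started at $\mathcal G_0$, choose the generating DAGs. This is a reactive environment whose classes are independent of the coins of $M$. Theorem 2 gives

$$\mathbb E\,turn(\mathcal G)\le(4\sqrt m+1)\,\mathbb E\,turn(\mathcal H)\le(4\sqrt m+1)\,\rho\,\mathbb E\,opt,$$

a contradiction. The game is finite and has perfect information, so the method has a deterministic strategy ensuring $turn(\mathcal G)\le(4\sqrt m+1)\rho\cdot opt$.

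For longer sequences, restart either method after every $m$ shifts. A final incomplete block can be completed by single-arc shifts, which affects only $\beta$. ∎

## Conclusion

Even with perfect detection and learning, local shifts cannot always be met by local changes. The unavoidable overhead is of order $\sqrt m$, and Algorithm 1 attains it. In an adaptation method that identifies the new equivalence class, it can replace the step that directs the links.

Some gaps remain. The methods of Theorem 8 are only shown to exist, with no useful bound on running time, and we have not determined the least possible $\rho_m$. When every shift changes at most two arcs, the exponent lies between $1/3$ and $1/2$. Our bounds are tight in the number of arcs, and better bounds in the number of nodes may hold for dense networks.

The closest earlier work lies outside BN learning. For forests without v-structures, the problem is to maintain an orientation with in-degree at most one. Brodal and Fagerberg (1999) and Bhattacharya et al. (2023) bound reversals against an offline solution, but allow the online solution a larger degree. An equivalence class permits no such slack. Theorem 6 adapts the odd-cycle construction that Azar et al. (2022) used for recolouring; see also Rajaraman and Wasim (2024).

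Several tools are borrowed. The fork probabilities are the harmonic rule of Raghavan and Snir (1994), and their analysis resembles Papadimitriou's (1991) random walk for 2-satisfiability. The two kinds of environment and the removal of randomness are due to Ben-David et al. (1994). Combining the minimax theorem with posteriors of an offline solution is an approach of Kesselheim et al. (2026); for the $k$-server problem see also OpenAI (2026). The rounding is a biased form of that of Goemans and Williamson (1995), and the choice of scales resembles that of Alon et al. (1995).

## References

Alon, N., R. Karp, D. Peleg, and D. West (1995). A graph-theoretic game and its application to the $k$-server problem. *SIAM Journal on Computing 24*.

Andersson, S., D. Madigan, and M. Perlman (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics 25*.

Azar, Y., C. Machluf, B. Patt-Shamir, and N. Touitou (2022). Competitive vertex recoloring. In *ICALP*.

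Ben-David, S., A. Borodin, R. Karp, G. Tardos, and A. Wigderson (1994). On the power of randomization in on-line algorithms. *Algorithmica 11*.

Bhattacharya, S., N. Buchbinder, R. Levin, and T. Saranurak (2023). Chasing positive bodies. arXiv:2304.01889.

Brodal, G. S. and R. Fagerberg (1999). Dynamic representations of sparse graphs. In *WADS*.

Dirac, G. A. (1961). On rigid circuit graphs. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg 25*.

Goemans, M. and D. Williamson (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM 42*.

Kesselheim, Molinaro, Patton, and Singla (2026). As described in *A competitive algorithm for generalized $k$-server*, arXiv:2612.40044.

Meek, C. (1995). Causal inference and causal explanation with background knowledge. In *UAI*.

Nielsen, S. H. and T. D. Nielsen (2008). Adapting Bayes network structures to non-stationary domains. *International Journal of Approximate Reasoning 49*(2), 379–397. Rule numbers refer to the technical report of the same title.

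OpenAI (2026). Squared-logarithmic randomized $k$-server on arbitrary metrics. Preprint.

Papadimitriou, C. (1991). On selecting a satisfying truth assignment. In *FOCS*.

Raghavan, P. and M. Snir (1994). Memory versus randomization in on-line algorithms. *IBM Journal of Research and Development 38*.

Rajaraman, R. and O. Wasim (2024). Competitive capacitated online recoloring. In *ESA*. arXiv:2408.05370.

Verma, T. and J. Pearl (1991). Equivalence and synthesis of causal models. In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*.
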